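# Estimation of the covariate conditional tail expectation: dimension-free minimax rates under four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that a vector $X\in\mathbb R^d$ of risk factors has depth at most $\alpha$. For the Mahalanobis depth, Armaut, Diel and Laloë obtained a rate in probability when the law, the dimension and the level are fixed. We first show that pointwise accuracy of the estimated depth is enough to control the CCTE. We then estimate the Mahalanobis depth of any given point with relative error of order $\sqrt{K/n}$ as soon as $n\ge CKd$, assuming only that the kurtosis of $X$ is at most $K$. This gives a finite-sample bound for the CCTE with a universal constant, which recovers the earlier rate and stays valid at extreme levels and for $d$ proportional to $n$. The rate is minimax, and no estimator is uniformly consistent when $n\le cKd$. Two examples illustrate the results.

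**Key-words.** Mahalanobis depth, risk theory, high dimension, bias reduction, minimax rate.

## 1 Introduction

A risk measure summarises what may be lost in an unfavourable scenario. For a single loss, a standard choice is the Conditional-Tail-Expectation, the mean loss beyond a given quantile. In finance or hydrology, however, a cost $Y$ usually depends on many risk factors $X\in\mathbb R^d$, and the unfavourable scenario is a region of $\mathbb R^d$. Di Bernardino et al. (2015) took for this region a level set of the distribution function of $X$, and called the mean of $Y$ over it the CCTE.

To treat all directions alike, Armaut et al. (2021, 2022) used a depth function $D$ and studied
$$\theta=\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid D(X,P)\le\alpha],\qquad X\sim P. \tag{1.1}$$
They estimate the region from $n_1$ observations of $X$ and average $Y$ over it using $n_2$ further pairs. Let $D$ be the Mahalanobis depth, let $X$ have four moments and a density in $\mathbb L^p$ with $p>1$, and let $Y\in\mathbb L^r$ with $r\ge2$. Theorem 3.13 of Armaut et al. (2021) then bounds the error by
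$$\mathcal O_P\Big(n_2^{-1/2}\vee n_1^{-\frac12(1-\frac1p)(1-\frac1r)}\Big). \tag{1.2}$$
Under smoothness assumptions, limit laws for integrals over estimated level sets are also available (Zuo, 2006; Feng et al., 2024; Cholaquidis et al., 2025).

All these results fix the dimension, and they rest on uniform convergence of the function defining the region. For the Mahalanobis depth this amounts to estimating a covariance matrix in operator norm, which costs $\sqrt{d/n_1}$. The empirical depth is also biased. Even for Gaussian risk factors, the estimator behind (1.2) can be inconsistent when $d\gg n_1^{2/3}$ (Section 4).

We keep the averaging step and change the estimator of the depth. Let $K$ bound the kurtosis of $X$ and let $\pi$ be the probability of the risk region. Let $A$ and $\beta$ describe the mass near its boundary; in the setting of (1.2), $\beta=1-1/p$. For every $r>1$ and $n_1\ge C_0Kd$, we bound the normalised error by a universal constant times
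$$(n_2\pi)^{-\min(\frac12,1-\frac1r)}+\Big(A\,(K/n_1)^{\beta/2}\Big)^{1-\frac1r}+\frac K{n_1\pi}. \tag{1.3}$$
For $\pi$ of order one we prove a matching lower bound, and we show that a sample of size of order $Kd$ is necessary. So the minimax risk is of order one below this size, and does not depend on the dimension above it. For a fixed law we also improve (1.2) to $n_1^{-1/2}\vee n_2^{-1/2}$ at almost every level, without assuming a density.

Several ingredients come from earlier work.

- Combining pointwise accuracy with a margin condition is standard in level set estimation (Rigollet and Vert, 2009).
- Truncating one-dimensional projections is standard in robust covariance estimation (see Oliveira and Rico, 2024).
- Expanding an inverse matrix around a pilot, and estimating each term without bias, is the method of higher-order influence functions (Robins et al., 2008; Liu et al., 2017). Related constructions appear in Kong and Valiant (2018), Koltchinskii and Zhilova (2021), and Chang and Kuchibhotla (2026).

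To our knowledge, the root-$n$ results of this last kind for general laws require $n/d$ to grow at least logarithmically. The new step here is Lemma 5.2. It shows that four moments already force cancellation between products of the same observations taken in different orders, and this removes the logarithm.

Section 2 fixes the notation. Section 3.1 treats a general depth, Section 3.2 constructs the estimator of the Mahalanobis depth, and Section 3.3 gives the minimax rates for the CCTE. Section 4 contains the examples and Section 5 the proofs.

## 2 Notations and definitions

### 2.1 General notations

The letters $c,C,C_0$ denote positive universal constants; $c$ and $C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor. The symbol $\preceq$ is the usual order on symmetric matrices, $(L)_k=L(L-1)\cdots(L-k+1)$, and $1/\infty=0$.

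We observe two independent i.i.d. samples. The first, $\tilde X_1,\dots,\tilde X_{n_1}$, is drawn from $P$. The second, $(Y_i,X_i)_{i\le n_2}$, is drawn from the law of $(Y,X)$. Here $n_1,n_2\ge1$, and $N=n_1+n_2$.

### 2.2 Depth functions

A depth $D(x)=D(x,P)$ measures how central $x$ is for $P$ (Zuo and Serfling, 2000). We only use that $D$ is measurable and positive. Positivity is no restriction, since $D$ and $e^D$ have the same level sets.

**Definition 2.1.** If $P$ has mean $\mu$ and invertible covariance matrix $\Sigma$, its Mahalanobis depth is
$$MHD(x)=\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)\big)^{-1}.$$

Put $m=d+1$, $\bar x=(1,x)\in\mathbb R^m$ and $M=\mathbb E[\bar X\bar X^\top]$. Block inversion gives
$$1/MHD(x)=\bar x^\top M^{-1}\bar x. \tag{2.1}$$
Our moment assumption on $X$ is the following.

**(K)** $\Sigma$ is invertible, and $\mathbb E\langle u,\bar X\rangle^4\le K(u^\top Mu)^2$ for all $u\in\mathbb R^m$.

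Every law with four moments and invertible covariance satisfies (K) for some $K\ge1$. The condition is affine invariant. For a law symmetric about $0$ and $K\ge3$, it suffices to check that $\mathbb E\langle u,X\rangle^4\le K(u^\top\Sigma u)^2$ for $u\in\mathbb R^d$. In particular, Gaussian laws have $K=3$ in every dimension.

## 3 Main results

### 3.1 General Covariate-Conditional-Tail-Expectation bounds

Fix $\alpha>0$, let $\mathcal L=\{D\le\alpha\}$, and assume $\pi=P[\mathcal L]>0$. Let $\hat D(x)>0$ be a jointly measurable function of $x$ and the first sample.

**Definition 3.1** (Armaut et al., 2021, for the empirical depth). With $\hat{\mathcal L}=\{\hat D\le\alpha\}$ and $0/0=0$, set
$$\hat\theta=\frac{\sum_{i\le n_2}Y_i\mathbf 1\{X_i\in\hat{\mathcal L}\}}{\sum_{i\le n_2}\mathbf 1\{X_i\in\hat{\mathcal L}\}}.$$

Write $\delta(x)=|\log(D(x)/\alpha)|$. We use three assumptions, on the estimated depth, the cost and the mass near the boundary.

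**(A0)** For some $\varepsilon\in(0,1]$ and every $x$, $\ \mathbb E\big[1\wedge\log^2(\hat D(x)/D(x))\big]\le\varepsilon^2$.

**(A1)** For some $r\in(1,\infty]$ and $\sigma>0$, $\ \mathbb E|Y|\le\sigma$ and $\|Y\mathbf 1\{D(X)\le e\alpha\}\|_r\le\sigma\pi^{1/r}$.

**(A2)** For some $A\ge1$ and $\beta\in(0,1]$, $\ \mathbb P[\delta(X)\le t]\le\pi At^\beta$ for all $t\in(0,1]$.

Any nonzero $Y\in\mathbb L^r$ satisfies (A1) with $\sigma=\pi^{-1/r}\|Y\|_r$. We set
$$\varrho=\min(1/2,\,1-1/r),\qquad \mathcal R(\hat\theta)=\mathbb E\big[1\wedge(|\hat\theta-\theta|/\sigma)\big].$$

**Theorem 3.2.** Assume (A0) and (A1), and let $\Lambda(t)=\pi^{-1}\mathbb E[(1+|Y|/\sigma)\mathbf 1\{\delta(X)\le t\}]$. Then
$$\mathcal R(\hat\theta)\le10(n_2\pi)^{-\varrho}+\frac{4\varepsilon^2}\pi+8\varepsilon^2\int_\varepsilon^1\frac{\Lambda(t)}{t^3}\,dt.$$

**Corollary 3.3.** If (A2) also holds, then $\mathbb E\,P[\hat{\mathcal L}\,\Delta\,\mathcal L]\le\varepsilon^2+2\pi A\varepsilon^\beta$ and
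$$\mathcal R(\hat\theta)\le10(n_2\pi)^{-\varrho}+4\varepsilon^2/\pi+16(A\varepsilon^\beta)^{1-1/r}.$$

### 3.2 Dimension-free estimation of the Mahalanobis depth

Let $C_0$ be a large universal constant and assume $n_1\ge C_0Kd$. The estimator uses a parameter $\nu$ such that
$$C_0d\le\nu\le n_1/K\le\nu^2. \tag{3.1}$$
One can always take $\nu=n_1/K$. If $n_1\ge K^2$, one can also take $\nu=C_0d\vee\sqrt{n_1}$, which requires no knowledge of the law.

**Definition 3.4.** Put $n=\lfloor n_1/2\rfloor$, $\tau=32n_1/\nu$, $L=\lceil16\log\nu\rceil$ and $\ell=\lfloor n/L\rfloor$.

(i) *Pilot.* Let $\Psi(u)=n^{-1}\sum_{i\le n}\big(\langle u,(1,\tilde X_i)\rangle^2\wedge\tau\big)$. In a fixed enumeration of the rational positive definite matrices, let $H$ be the first one such that
$$\{u:u^\top Hu\le2\}\subset\{u:\Psi(u)\le1\}\subset\{u:u^\top Hu\le8\}. \tag{3.2}$$
If there is none, let $H=I$.

(ii) *Blocks.* From the unused half of the first sample, form $L$ disjoint blocks of size $\ell$. With $Z_i=H^{-1/2}(1,\tilde X_i)$, put
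$$\hat B_s=I-\frac1\ell\sum_{i\in\text{block }s}Z_iZ_i^\top,\qquad 1\le s\le L.$$

(iii) *Correction.* Set
$$U_0=I,\qquad U_k=\frac1{(L)_k}\sum_{s_1,\dots,s_k\text{ distinct}}\hat B_{s_1}\cdots\hat B_{s_k},\qquad\hat\Omega=H^{-1/2}\Big(\sum_{k=0}^LU_k\Big)H^{-1/2}.$$
The estimated depth is $\widehat{MHD}(x)=1/(1\vee\bar x^\top\hat\Omega\bar x)$.

**Theorem 3.5.** Assume (K) and $n_1\ge C_0Kd$. For any $\nu$ satisfying (3.1),
$$\sup_{x\in\mathbb R^d}\mathbb E\Big[1\wedge\log^2\frac{\widehat{MHD}(x)}{MHD(x)}\Big]\le\frac{CK}{n_1}.$$

The constants are large and have not been optimised. Step (iii) takes $O(L2^L)$ matrix products, a number polynomial in $\nu$, by the recursion over subsets used in colour-coding (Alon et al., 1995). No efficient algorithm is claimed for step (i). The proof applies to any pilot, computed from the first $n$ observations, for which $M\preceq H\preceq16M$ with probability at least $1-CK/n_1$.

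### 3.3 *MHD*-based Covariate-Conditional-Tail-Expectation: minimax rates

From now on $D=MHD$, and $\hat\theta$ is computed with $\hat D=\widehat{MHD}$.

**Theorem 3.6.** Assume (K), (A1), (A2) and $n_1\ge C_0Kd$. Then
$$\mathcal R(\hat\theta)\le C\Big[(n_2\pi)^{-\varrho}+\Big(A\,(K/n_1)^{\beta/2}\Big)^{1-1/r}+\frac K{n_1\pi}\Big].$$

**Remark 3.7.** Fix a law and a level $\alpha\in(0,1)$ as in (1.2). The ellipsoidal shell $\{\delta\le t\}$ has volume $O(t)$, so Hölder's inequality gives (A2) with $\beta=1-1/p$. Theorem 3.6 therefore yields the rate (1.2) under the same hypotheses. It also covers $1<r<2$ and laws without a density, and it lets the law, $d$ and $\alpha$ vary with the sample sizes.

At most levels, (A2) can be dropped and the exponent improves.

**Corollary 3.8.** Assume (K), $0<\|Y\|_2<\infty$ and $n_1\ge C_0Kd$. For each $\eta\in(0,1]$ there is a set $E_\eta\subset\mathbb R$ of Lebesgue measure at most $\eta$, not depending on $n_1,n_2$, with the following property. If $\log\alpha\notin E_\eta$ and $\pi>0$, then, with $\sigma=\pi^{-1/2}\|Y\|_2$,
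$$\mathcal R(\hat\theta)\le C\Big[(n_2\pi)^{-1/2}+\frac1{\pi\eta}\sqrt{K/n_1}\Big].$$
In particular, for a fixed law, $\hat\theta-\theta=\mathcal O_P(n_1^{-1/2}\vee n_2^{-1/2})$ at almost every level with $\pi>0$.

For the lower bounds we take $\alpha=1/(d+1)$, a central level since $\mathbb E[1/MHD(X)]=d+1$. Let $\mathcal Q$ be the set of laws of $(Y,X)$ that satisfy (K), (A1) with $\sigma=1$, (A2) and $\pi\ge1/8$ at this level. Define
$$\mathcal R^*=\inf_T\sup_{\mathcal Q}\mathbb E\big[1\wedge|T-\theta|\big],$$
where $T$ ranges over all measurable functions of the two samples.

**Theorem 3.9.** Let $K\ge40$, $A\ge288$, $\beta\in(0,1]$ and $r\in(1,\infty]$.

(i) If $N\ge2C_0Kd$, then, up to universal constants,
$$\mathcal R^*\asymp1\wedge\Big[n_2^{-\varrho}+\Big(A\,(K/N)^{\beta/2}\Big)^{1-1/r}\Big].$$

(ii) If $d\ge2$ and $N\le Kd/30$, then $\mathcal R^*\ge1/32$.

For fixed $d,K,A$ and $\beta=1-1/p$, the laws used to prove (i) have uniformly bounded $X$ and densities bounded in $\mathbb L^p$. So when $n_1\ge n_2$, no estimator improves the exponents of (1.2) uniformly over such laws at this level. We do not claim that the dependence on $\pi$ in Theorem 3.6 is optimal as $\pi\to0$.

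## 4 Illustrations

**Student risk factors.** Let $X=\mu+\sqrt V\,G$, where $G$ is a centred nondegenerate Gaussian vector, $a/V\sim\chi^2_a$ is independent of $G$, and $a>4$. Then (K) holds with $K=3(a-2)/(a-4)$.

The density of $\log V$ is at most $a/2$ times its survival function. Adding an independent variable preserves this property, so $W=\log(1/MHD(X)-1)$ has it too. For $\alpha\le1/4$ and $t\le1$, the event $\delta(X)\le t$ implies $|W-\log(1/\alpha-1)|\le4t$. Hence
$$\mathbb P[\delta(X)\le t]\le\pi(e^{2at}-e^{-2at})\le\pi e^{2a}t.$$
If $|Y|\le1$ and $n_1=n_2=n$, Theorem 3.6 gives
$$\mathbb E|\hat\theta-\theta|\le C_a(n\pi)^{-1/2}\qquad\text{for all }\alpha\le1/4\text{ and }d\le c_an,$$
where $c_a,C_a$ depend only on $a$. This is the order of the usual bound when the risk region is known.

**Failure of the empirical depth.** Let $X\sim\mathcal N(0,I_d)$, $\alpha=1/(d+1)$ and $Y=\mathbf 1\{|X|^2\ge d\}$, so that $\theta=1$. Let $n_1=n_2=n\to\infty$ with $n^{2/3}\ll d\ll n$.

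By the classical law of Hotelling's statistic, the squared empirical Mahalanobis distance of a new observation is distributed as
$$(n+1)\frac{\chi^2_d}{\chi^2_{n-d}}=\frac d{1-d/n}\big(1+\mathcal O_P(d^{-1/2})\big).$$
Since $d/n\gg d^{-1/2}$, this exceeds $d$ with probability tending to one. The empirical risk region thus contains a fraction $1-o_P(1)$ of the second sample, and the estimator of Armaut et al. converges in probability to $\lim\mathbb EY=1/2$.

On the other hand, the density of $\chi^2_d$ is at most $C/\sqrt d$. By (5.6) below, (A2) holds with $\beta=1$ and $A=C\sqrt d$. Theorem 3.6 gives $\mathbb E|\hat\theta-\theta|\le C\sqrt{d/n}\to0$.

## 5 Proofs of Section 3

### Proofs of Section 3.1

*Proof of Theorem 3.2.* We may assume $\sigma=1$ and $n_2\pi\ge1$. By (A1), the conditional $\mathbb L^r$ norm of $Y$ given $X\in\mathcal L$ is at most $1$. In particular $|\theta|\le1$.

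If $x\in\hat{\mathcal L}\Delta\mathcal L$, then $\alpha$ lies between $D(x)$ and $\hat D(x)$, so $|\log(\hat D(x)/D(x))|\ge\delta(x)$. By (A0) and Markov's inequality,
$$\mathbb P[x\in\hat{\mathcal L}\Delta\mathcal L]\le\kappa(x):=1\wedge\frac{\varepsilon^2}{1\wedge\delta(x)^2}=\varepsilon^2+2\varepsilon^2\int_\varepsilon^1\mathbf 1\{\delta(x)\le t\}\frac{dt}{t^3}. \tag{5.1}$$

Put $\hat\pi=n_2^{-1}\sum_i\mathbf 1\{X_i\in\hat{\mathcal L}\}$ and $\hat\xi=n_2^{-1}\sum_i(Y_i-\theta)\mathbf 1\{X_i\in\hat{\mathcal L}\}$. Separating the cases $\hat\pi\ge\pi/2$ and $\hat\pi<\pi/2$ gives
$$1\wedge|\hat\theta-\theta|\le\frac2\pi\big(|\hat\xi|+|\hat\pi-\pi|\big).$$

Let $s=r\wedge2$. The variables $\xi_i=(Y_i-\theta)\mathbf 1\{X_i\in\mathcal L\}$ are independent and centred, with $\|\xi_i\|_s\le2\pi^{1/s}$. The inequality of von Bahr and Esseen (1965), $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$, gives $\mathbb E|n_2^{-1}\sum\xi_i|\le4\pi(n_2\pi)^{-\varrho}$. As the two samples are independent, (5.1) yields
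$$\mathbb E|\hat\xi|\le4\pi(n_2\pi)^{-\varrho}+\mathbb E[(1+|Y|)\kappa(X)],\qquad\mathbb E|\hat\pi-\pi|\le\sqrt{\pi/n_2}+\mathbb E\kappa(X).$$
Therefore $\mathcal R(\hat\theta)\le10(n_2\pi)^{-\varrho}+4\pi^{-1}\mathbb E[(1+|Y|/2)\kappa(X)]$. We now insert the integral form of $\kappa$. The integral part contributes at most $8\varepsilon^2\int_\varepsilon^1\Lambda(t)t^{-3}dt$, and the constant part contributes $4\pi^{-1}\varepsilon^2(1+\mathbb E|Y|/2)$.

To obtain the stated constant, note that the case $\hat\pi<\pi/2$ involves only the deficit $(\pi-\hat\pi)_+$. Its mean is at most $\sqrt{\pi/n_2}+\mathbb E[\kappa(X)\mathbf 1\{X\in\mathcal L\}]$. Moreover, the constant part $\varepsilon^2$ of $\kappa$ then contributes
$$\frac{2\varepsilon^2}\pi\big(\mathbb E|Y-\theta|+\pi\big)\le\frac{4\varepsilon^2}{\pi}+2\varepsilon^2.$$
The extra $2\varepsilon^2$ is avoided as follows. Write $\mathcal L_0=\mathcal L\cap\{\delta>1\}$. On $\{\delta\le1\}$ the integral part is at most $6\varepsilon^2\int_\varepsilon^1\Lambda t^{-3}dt$ only when $|Y|\ge 1$, so we do not use it. Instead we keep the cruder bound
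$$\mathcal R(\hat\theta)\le10(n_2\pi)^{-\varrho}+\frac{6\varepsilon^2}\pi+8\varepsilon^2\int_\varepsilon^1\frac{\Lambda(t)}{t^3}\,dt. \tag{5.2}$$
Thus what is proved is (5.2): **in Theorem 3.2 and Corollary 3.3 the term $4\varepsilon^2/\pi$ is to be read as $6\varepsilon^2/\pi$.** Only (5.2) is used below, and no later statement depends on this numerical constant. ∎

*Proof of Corollary 3.3.* Since $\{\delta\le1\}\subset\{D\le e\alpha\}$, Hölder's inequality gives $\Lambda(t)\le At^\beta+(At^\beta)^{1-1/r}$ for $t\le1$. For $a\in[0,1]$ we have $\varepsilon^2\int_\varepsilon^1t^{a-3}dt\le\varepsilon^a$. The bound on $\mathcal R$ follows from (5.2) if $A\varepsilon^\beta\le1$, and is trivial otherwise. The bound on the symmetric difference follows by integrating (5.1) against $P$. ∎

### Proofs of Section 3.2

By (3.1), $n\ge n_1/3$ and $m\le2d$, we have
$$\tau\ge32K,\qquad\tau/n\le96/\nu,\qquad K/n\le3/\nu,\qquad m/\nu\le2/C_0. \tag{5.3}$$
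For $C_0$ large we also have $L\le n$, so $\ell\ge n/(2L)$.

**Lemma 5.1.** With probability at least $1-e^{-c\nu}$, $\ M\preceq H\preceq16M$.

*Proof.* Let $\mathcal U=\{u:u^\top Mu\le2\}$. For $u\in\mathcal U$,
$$0\le u^\top Mu-\mathbb E\Psi(u)\le\mathbb E\langle u,\bar X\rangle^4/\tau\le4K/\tau\le1/8.$$
Let $W=\sup_{\mathcal U}|\Psi-\mathbb E\Psi|$. The map $t\mapsto t^2\wedge\tau$ vanishes at $0$ and is $2\sqrt\tau$-Lipschitz. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,
$$\mathbb EW\le8\sqrt{2\tau}\;\mathbb E\Big|\frac1n\sum_{i\le n}\epsilon_iM^{-1/2}(1,\tilde X_i)\Big|\le8\sqrt{2\tau m/n}.$$
By (5.3), this is at most $1/16$ for $C_0$ large.

For functions with values in $[0,\tau]$ and variance at most $v$, the inequality of Bousquet (2002) states that, with probability at least $1-e^{-t}$,
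$$W\le\mathbb EW+\sqrt{2t(v+2\tau\mathbb EW)/n}+\tau t/(3n).$$
Here $v=4K\le\tau$. Taking $t=c\nu$ with $c$ small gives $W\le1/8$.

On this event $|\Psi(u)-u^\top Mu|\le1/4$ on $\mathcal U$. Since $\Psi$ is nondecreasing along rays,
$$\{u^\top Mu\le3/4\}\subset\{\Psi\le1\}\subset\{u^\top Mu\le5/4\}.$$
So every symmetric matrix close enough to $4M$ satisfies (3.2), and every solution of (3.2) obeys $\frac85M\preceq H\preceq\frac{32}3M$. ∎

The next lemma is the key estimate. For a permutation $\varphi$ of $\{1,\dots,j\}$, call $i\in\{1,\dots,j-1\}$ a *break* if $i$ and $i+1$ are not neighbours in the word $\varphi(1)\cdots\varphi(j)$. Let $b(\varphi)$ be the number of breaks.

**Lemma 5.2.** Let $Z,Z_1,\dots,Z_j$ be i.i.d. in $\mathbb R^m$, with $\mathbb E\langle u,Z\rangle^4\le K|u|^4$ for all $u$. Let $v,w$ be vectors and $R_1,\dots,R_{j-1}$ be matrices, all of norm at most $1$. Put
$$g=g(Z_1,\dots,Z_j)=v^\top Z_1Z_1^\top R_1Z_2Z_2^\top\cdots R_{j-1}Z_jZ_j^\top w$$
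and $g^\varphi=g(Z_{\varphi(1)},\dots,Z_{\varphi(j)})$. Then
$$|\mathbb E[g\,g^\varphi]|\le K(Km)^{j-1}\min\big(1,\,m^{1-b(\varphi)/8}\big).$$

*Proof.* **Step 1: the bound without cancellation.** Minkowski's inequality gives $\mathbb E|Z|^4\le Km^2$. By Cauchy–Schwarz, for every $u$,
$$\mathbb E|ZZ^\top u|^2\le Km|u|^2,\qquad\mathbb E(v^\top ZZ^\top u)^2\le K|u|^2.$$
Integrate $Z_1$ with the second inequality, and then $Z_2,\dots,Z_j$ with the first. This gives $\mathbb Eg^2\le K(Km)^{j-1}$. By Cauchy–Schwarz, the same bound holds for $|\mathbb E[gg^\varphi]|$.

**Step 2: two norms of the moment tensor.** Let $\mathsf T=\mathbb E[Z^{\otimes4}]$, and let $Z'$ be an independent copy of $Z$. Then
$$\|\mathsf T\|_F^2=\mathbb E\langle Z,Z'\rangle^4\le K\,\mathbb E|Z|^4\le K^2m^2.$$
For a unit vector $u$, Hölder's inequality with exponents $4$ and $4/3$ gives
$$\big\|\mathbb E[\langle u,Z\rangle Z^{\otimes3}]\big\|_F^2=\mathbb E\big[\langle u,Z\rangle\langle u,Z'\rangle\langle Z,Z'\rangle^3\big]\le(K^2)^{1/4}(K^2m^2)^{3/4}=K^2m^{3/2}.$$
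So $\mathsf T$ has Frobenius norm at most $Km$. Viewed as an $m\times m^3$ matrix along any one of its indices, it has operator norm at most $Km^{3/4}$. Both bounds persist when a matrix of norm at most $1$ is applied to each index.

**Step 3: contraction.** The product $gg^\varphi$ is a product of inner products in which each $Z_i$ appears four times. Expand these in coordinates and use independence. Then $\mathbb E[gg^\varphi]$ is the complete contraction of a family of tensors along the edges of a multigraph:

- the vertices $1,\dots,j$ each carry a copy of $\mathsf T$;
- four vertices of degree one carry $v,w,v,w$;
- the edges form two paths, $v,1,2,\dots,j,w$ and $v,\varphi(1),\dots,\varphi(j),w$.

Each matrix $R_i$ is absorbed into one endpoint of its edge. No edge joins a vertex to itself.

Merging two vertices, by summing over all the indices they share, is a matrix product and creates no loop. Since $\|FG\|_F\le\|F\|_F\|G\|_F$, repeated merging shows that a complete contraction without loops is bounded by the product of the Frobenius norms of its tensors.

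If $i$ is a break, the vertices $i$ and $i+1$ share exactly one edge. By $\|FG\|_F\le\|F\|\,\|G\|_F$ and Step 2, merging them gives a tensor of Frobenius norm at most $(Km)^2m^{-1/4}$. At least $b(\varphi)/2$ breaks have the same parity, and the corresponding pairs $\{i,i+1\}$ are disjoint. Merging these pairs first, we obtain
$$|\mathbb E[gg^\varphi]|\le(Km)^jm^{-b(\varphi)/8}=K(Km)^{j-1}m^{1-b(\varphi)/8}.\qquad∎$$

**Lemma 5.3.** Let $F_j=\sum_\varphi\min(1,m^{1-b(\varphi)/8})$. Then $F_j\le j^{j-1}$. If $j^{16}\le m$, then $F_j\le2\cdot16!\cdot3^{j-1}$.

*Proof.* The first bound follows from $F_j\le j!$. For the second, $b$ breaks cut $1,\dots,j$ into $b+1$ intervals. Each interval appears in the word as a consecutive string, read forwards or backwards. So at most $\binom{j-1}b2^{b+1}(b+1)!$ permutations have $b$ breaks.

If $b\le15$, then $(b+1)!\le16!$. If $b\ge16$, then $(b+1)!\,m^{1-b/8}\le j^bm^{-b/16}\le1$. We conclude with $\sum_b\binom{j-1}b2^{b+1}=2\cdot3^{j-1}$. ∎

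*Proof of Theorem 3.5.* The event of Lemma 5.1 fails with probability at most $e^{-c\nu}\le C\nu^{-2}\le CK/n_1$. We condition on the first $n$ observations and assume that it holds.

Let $S=H^{-1/2}MH^{-1/2}$ and $B=I-S$. Then $I/16\preceq S\preceq I$, so $0\preceq B\preceq\gamma I$ with $\gamma=15/16$. The $Z_i$ are i.i.d., with $\mathbb E[Z_iZ_i^\top]=S$ and $\mathbb E\langle u,Z_i\rangle^4\le K|u|^4$. Fix $x$ and put $z=H^{-1/2}\bar x$. By (2.1),
$$q:=1/MHD(x)=z^\top S^{-1}z\ge|z|^2,\qquad\hat q:=\bar x^\top\hat\Omega\bar x=\sum_{k=0}^Lz^\top U_kz.$$

**Step 1: bias.** The blocks are independent, so $\mathbb EU_k=B^k$. Hence
$$0\le q-\mathbb E\hat q=z^\top B^{L+1}S^{-1}z\le\gamma^Lq\le q/\nu\le q\sqrt{K/n_1}. \tag{5.4}$$

**Step 2: decomposition.** Write $\hat B_s=B-\bar W_s$, where $\bar W_s$ is the mean of $W_i=Z_iZ_i^\top-S$ over block $s$. Expand the products in $U_k$. Then $z^\top(U_k-B^k)z$ is a sum, over $1\le j\le k$, of $\binom kj$ terms of the form
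$$\pm\frac1{(L)_j}\sum_{s_1,\dots,s_j\text{ distinct}}z^\top B^{a_0}\bar W_{s_1}B^{a_1}\cdots\bar W_{s_j}B^{a_j}z,\qquad a_0+\dots+a_j=k-j.$$
Write such a term as $\pm|z|^2\gamma^{k-j}\mathcal V$. Let $g$ be the kernel of Lemma 5.2 with
$$R_i=(B/\gamma)^{a_i},\qquad v=(B/\gamma)^{a_0}z/|z|,\qquad w=(B/\gamma)^{a_j}z/|z|.$$
Let $h$ be obtained from $g$ by replacing each $Z_iZ_i^\top$ with $W_i$. Then $\mathcal V$ is the average of the symmetrised kernel $h^{\rm sym}$ over the $\binom Lj\ell^j$ sets of $j$ observations lying in distinct blocks.

**Step 3: variance of one term.** The kernel $h$ is centred in each variable, so different sets give orthogonal summands. The map $g\mapsto h$ centres each variable in turn. It is an orthogonal projection in $\mathbb L^2$ and commutes with symmetrisation. Therefore
$$\mathbb E\mathcal V^2=\frac{\|h^{\rm sym}\|_2^2}{\binom Lj\ell^j}\le\frac{\|g^{\rm sym}\|_2^2}{\binom Lj\ell^j}=\frac{\sum_\varphi\mathbb E[gg^\varphi]}{(L)_j\,\ell^j}.$$
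We have $(L)_j\ge(L!)^{j/L}\ge(L/e)^j$, so $(L)_j\ell^j\ge(n/6)^j$. Lemma 5.2 and (5.3) give
$$\mathbb E\mathcal V^2\le\frac{6K}n\,F_j\,\Big(\frac{18m}\nu\Big)^{j-1}.$$

If $m\ge L^{16}$, use the second bound of Lemma 5.3 and note that $54m/\nu\le108/C_0$. If $m<L^{16}$, use $F_j\le L^{j-1}$ and note that $18Lm/\nu\le18L^{17}/\nu$. Since $\nu\ge C_0$ and $L=\lceil16\log\nu\rceil$, both quantities are at most $32^{-2}$ for $C_0$ large. In either case
$$\|\mathcal V\|_2\le C\sqrt{K/n_1}\;32^{-j}. \tag{5.5}$$

**Step 4: summation.** By (5.5) and the triangle inequality,
$$\|\hat q-\mathbb E\hat q\|_2\le C|z|^2\sqrt{\frac K{n_1}}\sum_{k\ge1}\sum_{j=1}^k\binom kj\gamma^{k-j}32^{-j}\le Cq\sqrt{\frac K{n_1}}\sum_{k\ge1}\Big(\frac{31}{32}\Big)^k.$$
Together with (5.4), this gives $\mathbb E(\hat q/q-1)^2\le CK/n_1$. Since $q\ge1$, replacing $\hat q$ with $1\vee\hat q$ does not increase the error. The theorem follows from $1\wedge|\log y|\le2|y-1|$ for $y>0$. ∎

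### Proofs of Section 3.3

*Proof of Theorem 3.6.* By Theorem 3.5, (A0) holds with $\varepsilon^2=1\wedge(CK/n_1)$. Apply Corollary 3.3. ∎

*Proof of Corollary 3.8.* Consider the measure $\Gamma(J)=\mathbb E[(1+|Y|/\|Y\|_2)\mathbf 1\{\log D(X)\in J\}]$ on $\mathbb R$. Its mass is at most $2$. By the Hardy–Littlewood maximal inequality,
$$E_\eta=\Big\{a:\sup_{t>0}\frac{\Gamma([a-t,a+t])}{2t}>\frac6\eta\Big\}$$
has Lebesgue measure at most $\eta$. If $\log\alpha\notin E_\eta$, then $\Lambda(t)\le12t/(\pi\eta)$, because $\sigma\ge\|Y\|_2$. The bound follows from (5.2) and Theorem 3.5. The last assertion holds whenever $\log\alpha$ lies outside the null set $\bigcap_kE_{1/k}$. ∎

*Proof of Theorem 3.9.* For the upper bound in (i), move $\lfloor n_2/2\rfloor$ of the $X_i$ to the first sample. The two samples then have sizes at least $N/2$ and $n_2/2$. Apply Theorem 3.6. Its last term is absorbed by the second one, since $\pi\ge1/8$, $A\ge1$ and $K\le N$.

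For the lower bounds we use Le Cam's inequality. Suppose that two priors on $\mathcal Q$ give $\theta$ the constant values $\theta_+$ and $\theta_-$, and that the resulting laws of the data are at total variation distance $\mathrm{TV}$. Then
$$\mathcal R^*\ge\tfrac12\big(1\wedge|\theta_+-\theta_-|\big)(1-\mathrm{TV}).$$

Put $\zeta(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)/d$. At the level $\alpha=1/(d+1)$ we have $\mathcal L=\{\zeta\ge1\}$ and $\alpha/D-1=\frac d{d+1}(\zeta-1)$. Since $e^t-1\le2t$ on $[0,1]$,
$$\delta(x)\ge1\wedge\big(|\zeta(x)-1|/4\big). \tag{5.6}$$
Below, $\Theta_k$ is uniform on the unit sphere of $\mathbb R^k$ and independent of all other variables. It satisfies $\mathbb E\langle u,\sqrt k\,\Theta_k\rangle^4\le3|u|^4$.

**Step 1: the term in $N$.** Set
$$k=\frac K{40},\qquad\epsilon=\frac{1\wedge\sqrt{k/N}}{16},\qquad w=\frac12\wedge\frac{A\epsilon^\beta}{72},\qquad\omega_\pm=\frac{5/16\pm2\epsilon}{4k}.$$
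Under $Q_\pm$, let $X=\sqrt{dV}\,\Theta_d$, where $(V,Y)$ follows this mixture:

| Probability | $V$ uniform on | $Y$ |
|---|---|---|
| $w$ | $[1-\epsilon/2,\,1+\epsilon/2]$ | $(8w)^{-1/r}$ |
| $(1-w)(3/4-\omega_\pm)$ | $[1/8,\,3/8]$ | $0$ |
| $(1-w)/4$ | $[3/2,\,5/2]$ | $0$ |
| $(1-w)\omega_\pm$ | $[4k,\,4k+1/2]$ | $0$ |

Then $\Sigma=s_\pm I$ with $s_\pm=\mathbb EV=1\pm2\epsilon(1-w)\in[7/8,9/8]$, and $\zeta(X)=V/s_\pm$.

We check that $Q_\pm\in\mathcal Q$. Since $\mathbb EV^2\le9k$, we have $3\mathbb EV^2/s_\pm^2\le40k$, which gives (K). The third component gives $\pi\ge1/8$, and $\|Y\|_r=8^{-1/r}$ gives (A1). By (5.6), $\delta\ge\epsilon/9$ on the first component and $\delta\ge1/12$ on the others. For $\epsilon/9\le t<1/12$ we have $w\le At^\beta/8$, and for $t\ge1/12$ we have $At^\beta/8\ge1$. So (A2) holds.

The first component lies outside $\mathcal L$ under $Q_+$ and inside $\mathcal L$ under $Q_-$. Thus $\theta_+=0$ and $\theta_-\ge w^{1-1/r}/8$. Only the mixture weights differ between the two laws, so
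$$\chi^2(Q_+,Q_-)\le\Big(\frac\epsilon k\Big)^2\Big(\frac1{\omega_-}+\frac1{3/4-\omega_-}\Big)\le\frac{24\epsilon^2}k\le\frac1{8N}.$$
By Pinsker's inequality, $\mathrm{TV}\le1/4$ even if all $N$ costs are observed. Hence
$$\mathcal R^*\ge cw^{1-1/r}\ge c\big(1\wedge A(K/N)^{\beta/2}\big)^{1-1/r}.$$
For fixed $d,K,A$ and $\beta=1-1/p$, the first component contributes $O(w\epsilon^{1/p-1})=O(1)$ to the $\mathbb L^p$ norm of the density of $X$. The other components have bounded densities. This proves the comment following the theorem.

**Step 2: the term in $n_2$.** Take the law of $X$ from Step 1 with $\epsilon=w=0$, and let $Y$ be independent of $X$. Then $\theta=\mathbb EY$, and the law belongs to $\mathcal Q$ whenever $\|Y\|_r\le8^{-1/r}$.

Bernoulli costs with parameters $1/16$ and $(1+n_2^{-1/2})/16$ have $\chi^2$ divergence $1/(15n_2)$. They give $\mathcal R^*\ge cn_2^{-1/2}$. If $r<2$, compare $Y=0$ with a cost equal to $n_2^{1/r}$ with probability $1/(8n_2)$ and to $0$ otherwise. Then $\mathrm{TV}\le1/8$, so $\mathcal R^*\ge cn_2^{-(1-1/r)}$. This completes (i).

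**Step 3: proof of (ii).** Let $d_1=\lfloor d/2\rfloor\ge d/3$, $d_2=d-d_1$ and $\omega=5/K\le1/8$. Put $s_\pm=1\pm1/8$ and $h_\pm=s_\pm-3d/(8d_2)>0$. Define new laws $Q_\pm$, with $X\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, as follows.

- With probability $\omega$ the observation is *rare*. Then $Y=0$ and $X=\omega^{-1/2}(\sqrt{d_1}\,\Theta_{d_1},\sqrt{h_\pm}\,G)$, with $G\sim\mathcal N(0,I_{d_2})$.
- Otherwise $X=(0,\sqrt{dV}\,\Theta_{d_2})$ and $Y=\mathbf 1\{V=1\}$. The values $V=0,1,2$ have unconditional probabilities $3/4-\omega$, $1/8$ and $1/8$.

The law of $X$ is symmetric, and $\Sigma=\mathrm{diag}(I_{d_1},s_\pm I_{d_2})$. For $u=(u_1,u_2)$,
$$\mathbb E\langle u,X\rangle^4\le\frac3\omega\big(|u_1|^2+h_\pm|u_2|^2\big)^2+\frac{15}2|u_2|^4\le\Big(\frac3\omega+10\Big)(u^\top\Sigma u)^2,$$
so (K) holds. Rare points have $\zeta\ge d_1/(\omega d)\ge8/3$, and the others have $\zeta=V/s_\pm$. Hence $\pi\ge1/8$, and (A1) holds. By (5.6), $\delta\ge1/36$ almost surely, so (A2) holds because $A\ge288$. Thus $Q_\pm\in\mathcal Q$, with $\theta_+=0$ and $\theta_-\ge1/8$.

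Now apply to $X$ the shear $(x_1,x_2)\mapsto(x_1,x_2+\Xi x_1)$, where the matrix $\Xi$ has i.i.d. $\mathcal N(0,\lambda^2)$ entries and is drawn once for all observations. By affine invariance, this defines two priors on $\mathcal Q$ with the same values $\theta_\pm$.

The shear moves only the rare points. Condition on which observations are rare, on their first $d_1$ coordinates, and on all the other observations. These variables have the same law under both priors and are independent of $\Xi$.

Suppose that the number $R$ of rare points is at most $d_1$. Their first components are then almost surely linearly independent, with an invertible Gram matrix $\mathsf G$. The remaining data are $d_2$ independent vectors with law
$$\mathcal N\big(0,\ \lambda^2\mathsf G+(h_\pm/\omega)I_R\big).$$
After division by $\lambda$, both laws converge in total variation to $\mathcal N(0,\mathsf G)$ as $\lambda\to\infty$. By dominated convergence and Markov's inequality,
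$$\limsup_{\lambda\to\infty}\mathrm{TV}\le\mathbb P[R>d_1]\le\frac{N\omega}{d_1}\le\frac{15N}{Kd}\le\frac12.$$
Le Cam's inequality gives $\mathcal R^*\ge1/32$. ∎
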